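# Shannon bounds on Holevo information and quantum dissipation for mixtures of displaced Gaussian states

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian dynamical semigroup, the von Neumann entropy and the Shannon entropy of a positive Wigner function obey de Bruijn identities of the same form. We ask how far apart the two descriptions can be for non-Gaussian states. We consider ensembles of displaced copies of one Gaussian state, with any finite number of modes and any distribution of displacements with finite variance. We prove that the Holevo information is at least the Shannon information carried by the Wigner functions. If the Gaussian state has full rank, the Holevo information is at most the Shannon information under the classical Gaussian noise with the same divergence-based Fisher information, and this noise is optimal. For such full-rank mixtures, the Wigner and von Neumann entropies therefore differ only at second order in $\hbar$, uniformly in the ensemble. For the quantum optical master equation with identical baths, we also bound the dissipation term of the quantum de Bruijn identity from both sides. The bounds cover every initial state of finite energy once the accumulated noise exceeds an explicit threshold.

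## I. Introduction

Loss, amplification and thermal noise in optical communication are described by Gaussian channels [1]. When these channels form a semigroup, the same evolution can be followed in two ways. The density operator $\hat\rho_t$ solves a linear Lindblad equation, and its Wigner function $W_t$ solves a classical Fokker–Planck equation with a drift matrix $A$ and a diffusion matrix $D$.

Each description has its own entropy. The von Neumann entropy $S[\hat\rho_t]$ governs communication rates, but it is hard to evaluate for non-Gaussian states. The Shannon entropy $h[W_t]$ of a positive Wigner function is accessible to classical methods. It has been studied as a measure of uncertainty [2] and of irreversibility [3].

Extending the quantum de Bruijn identity of König and Smith [4], Toscano, Bosyk, Zozor and Portesi [5] showed that the two entropy rates have the same structure,

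$$
\frac{dS[\hat\rho_t]}{dt}=\Delta_t-\Psi_t,\qquad 
\frac{dh[W_t]}{dt}=\frac12\operatorname{tr}\big(D\,\mathbb J[W_t]\big)+\operatorname{tr}A . \tag{1}
$$

Here $\mathbb J$ is the Fisher information matrix. The fluctuation term $\Delta_t$ is obtained by replacing it with the divergence-based quantum Fisher information (DQFI) matrix. The dissipation term $\Psi_t$ replaces the constant $-\operatorname{tr}A$, and it depends on the state. In Ref. [5] the two rates are compared explicitly for Gaussian states. For other states they are linked by formal correspondence rules.

The general comparisons known to us use the Glauber and Husimi functions. The Berezin–Lieb inequalities [6] place the von Neumann entropy between their Shannon entropies, and data processing gives a similar window for the Holevo information [7]. The two functions differ by a full unit of noise, so these windows are of first order in $\hbar$. De Palma [8] showed that the Husimi function describes the output spectrum of an infinitely strong amplifier. Lacerda, Renes and Scholz [9] found an exact relation between the quantum and classical $\chi^2$ divergences of a product constellation from a thermal reference. Entropy power inequalities [4,10] and the recently proved entropy photon-number inequality [11] involve only the entropies of the inputs. They do not compare the quantum and classical channels for a given constellation.

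This leaves a basic question about Eq. (1). How wrong can the Fokker–Planck description be about the entropy and the dissipation of a non-Gaussian state? We answer it for mixtures, with finite variance, of displaced copies of a Gaussian state. This class contains the outputs of all coherent-state codes. It also contains the evolution of every finite-energy state once enough noise has accumulated.

First, we place the Holevo information of any such ensemble between the Shannon informations of two classical Gaussian channels. The noise in the first is the Wigner function of the Gaussian state. The noise in the second, defined when that state has full rank, has Fisher information equal to its DQFI. The two noises differ only at second order in $\hbar$. The proof applies the second law to two channels that preserve the mixture, and integrates the resulting inequalities up to the classical limit.

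We then turn to Gaussian dynamical semigroups. Within each family of mixtures, the Gaussian state maximizes the excess of the Wigner entropy over the von Neumann entropy. For the quantum optical master equation with identical baths, and mixtures of displaced thermal states with a common photon number, it also maximizes the ratio of quantum to classical dissipation. Finally, we show that codes with sufficiently small error under the Wigner noise can be decoded at the output of the quantum channel.

Section II introduces the channels and states the main result. In Sec. III A we express the fluctuation and dissipation terms through an estimation error. Section III B derives the two inequalities, Sec. III C integrates them, and Sec. III D discusses optimality. Section IV contains the applications and Sec. V our conclusions. Two technical calculations are given in Appendices A and B.

## II. Shannon and Holevo information for Gaussian noise

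### A. Classical additive noise channels

Let $\mathbf X$ be a random vector in $\mathbb R^{2n}$ with $\mathbb E|\mathbf X|^2<\infty$. Let $\mathbf Z_\Sigma$ be an independent centered Gaussian vector with covariance $\Sigma>0$. The mutual information of the channel $\mathbf X\mapsto\mathbf X+\mathbf Z_\Sigma$, in nats, is

$$
I(\Sigma)=h[\mathbf X+\mathbf Z_\Sigma]-h[\mathbf Z_\Sigma]. \tag{2}
$$

Adding independent noise can neither increase the mutual information nor decrease the output entropy. Hence

$$
0\le I(\Sigma)-I(\Sigma')\le\frac12\ln\frac{\det\Sigma'}{\det\Sigma}\qquad\text{for }0<\Sigma\le\Sigma' . \tag{3}
$$

In particular, $I(\Sigma)$ is continuous in $\Sigma$.

### B. Mixtures of displaced Gaussian states

We consider $n$ modes with quadratures $\hat{\mathbf x}=(\hat q_1,\dots,\hat q_n,\hat p_1,\dots,\hat p_n)^\intercal$, and set $\hbar=1$. Thus $[\hat x_j,\hat x_k]=i\Omega_{jk}$, and the vacuum has covariance $\frac12\mathbb 1$. Let $\hat\sigma$ be a centered Gaussian state with covariance $V$. If it has full rank, then $\hat\sigma\propto\exp(-\frac12\hat{\mathbf x}^\intercal U\hat{\mathbf x})$, and $U$ is its DQFI matrix [5].

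A symplectic change of coordinates turns $\hat\sigma$ into a product of thermal states with photon numbers $N_k$ [1]. Full rank means that all $N_k>0$. In these normal coordinates $V$ and $U$ are diagonal. Their entries for both quadratures of mode $k$ are $\nu_k$ and $\beta_k$, respectively, where

$$
\beta_k=\ln\frac{N_k+1}{N_k},\quad 
\nu_k=N_k+\frac12=\frac12\coth\frac{\beta_k}{2},\quad 
\kappa_k=\sqrt{N_k(N_k+1)}=\frac{1}{2\sinh(\beta_k/2)} . \tag{4}
$$

The third quantity will be needed below. Notice that $\kappa_k<1/\beta_k<\nu_k$.

Let $\hat\sigma_{\mathbf x}$ be $\hat\sigma$ displaced by $\mathbf x$. The average state and the Holevo information of the ensemble are

$$
\hat\rho=\mathbb E\,\hat\sigma_{\mathbf X},\qquad \chi=S[\hat\rho]-S[\hat\sigma]. \tag{5}
$$

The Wigner function of $\hat\rho$ is the density of $\mathbf X+\mathbf Z_V$.

In normal coordinates, heterodyne detection of $\hat\sigma_{\mathbf x}$ yields $\mathbf x+\mathbf Z_{V+\mathbb 1/2}$. Conversely, $\hat\sigma_{\mathbf x}$ is obtained by preparing a coherent state at $\mathbf x+\mathbf Z_{V-\mathbb 1/2}$. For full-rank $\hat\sigma$, data processing therefore gives the familiar bounds

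$$
I\big(V+\tfrac12\mathbb 1\big)\le\chi\le I\big(V-\tfrac12\mathbb 1\big). \tag{6}
$$

Our main result improves both of them. *For every $n$, every full-rank Gaussian state $\hat\sigma$, and every $\mathbf X$ with finite second moments,*

$$
\boxed{\,I(V)\le\chi\le I(U^{-1})\,}. \tag{7}
$$

*The lower bound also holds when $\hat\sigma$ does not have full rank.*

For a thermal state, Eq. (7) replaces the noise variances $N+1$ and $N$ of Eq. (6) by their arithmetic and logarithmic means. By Eq. (3), the width of the window is at most $\ln(\beta\nu)$ per mode, instead of $\beta$. At $N=1$ these numbers are $0.039$ and $0.693$.

In the terminology of Körner and Marton [12], the quantum channel is more capable than the Wigner channel at every block length. This does not follow from Holevo's bound. No measurement has outcome $\mathbf x+\mathbf Z_V$ for all $\mathbf x$, because it would estimate conjugate quadratures without added noise [13].

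## III. Rate of change of the Holevo information

All three members of Eq. (7) are invariant under symplectic changes of coordinates. We work in normal coordinates, and assume $N_k>0$ until the end of Sec. III C.

### A. Fluctuation and dissipation terms as estimation errors

Fix a mode $k$ and omit its index. Write $\hat a=(\hat q_k+i\hat p_k)/\sqrt2$, $z=(X_k+iX_{n+k})/\sqrt2$ and $\hat b=\hat a-z$.

The full $n$-mode state $\hat\rho=\sum_ip_i|i\rangle\langle i|$ has finite energy and all $p_i>0$. Its eigenvectors thus lie in the domains of $\hat a$ and $\hat a^\dagger$. With $a_{ij}=\langle i|\hat a|j\rangle$, define

$$
c_{ij}=|a_{ij}|^2,\qquad r_{ij}=\ln\frac{p_i}{p_j},\qquad d_{ij}=(N+1)p_j-Np_i . \tag{8}
$$

Unlabeled sums run over $i$ and $j$. Since $\sum c_{ij}p_j=\mathbb E|z|^2+N$ and $\sum c_{ij}p_i=\mathbb E|z|^2+N+1$, we have

$$
\sum c_{ij}(p_i-p_j)=1,\qquad \sum c_{ij}d_{ij}=\mathbb E|z|^2 . \tag{9}
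$$

A displaced thermal state satisfies $(N+1)\hat b\,\hat\sigma_{\mathbf X}=N\hat\sigma_{\mathbf X}\hat b$. Averaging over $\mathbf X$ gives

$$
\hat R:=\mathbb E[z\,\hat\sigma_{\mathbf X}]=(N+1)\hat a\hat\rho-N\hat\rho\hat a,\qquad R_{ij}=a_{ij}d_{ij}. \tag{10}
$$

The contributions of the mode to fluctuation and dissipation are

$$
J=\sum c_{ij}(p_i-p_j)\,r_{ij},\qquad M=\frac12\sum c_{ij}(p_i+p_j)\,r_{ij}. \tag{11}
$$

These are half the traces of the $k$th $2\times2$ blocks of the matrices $\mathbb J_q[\hat\rho]$ and $\mathbb M[\hat\rho]$ of Ref. [5], evaluated in the eigenbasis of $\hat\rho$. We take the series as their definition. The classical counterpart of $M$ is $1$.

Consider now the error made in estimating $z$ by an operator $\hat F$, in the sense of Personick and its extension to other operator orderings [14]. For $y=N+\lambda$ with $0\le\lambda\le1$, let

$$
m(y)=\inf_{\hat F}\ \mathbb E\operatorname{Tr}\Big(\hat\sigma_{\mathbf X}\big[\lambda(\hat F-z)(\hat F-z)^\dagger+(1-\lambda)(\hat F-z)^\dagger(\hat F-z)\big]\Big), \tag{12}
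$$

where $\hat F$ has finitely many nonzero entries $F_{ij}$. As an infimum of nonnegative affine functions, $m$ is *nonnegative and concave* on $[N,N+1]$.

Set $e_{ij}(y)=\lambda p_i+(1-\lambda)p_j=d_{ij}+y(p_i-p_j)$. The quantity minimized in Eq. (12) equals

$$
\mathbb E|z|^2+\sum\big(e_{ij}|F_{ij}|^2-2\operatorname{Re}F_{ij}^*R_{ij}\big).
$$

Completing the squares and using Eqs. (9) and (10), we find

$$
m(y)=\mathbb E|z|^2-\sum c_{ij}\frac{d_{ij}^2}{e_{ij}}
=y\sum c_{ij}\frac{d_{ij}(p_i-p_j)}{e_{ij}}
=y-y^2\sum c_{ij}\frac{(p_i-p_j)^2}{e_{ij}} . \tag{13}
$$

The first series converges because $m\ge0$. The other two are obtained from it and from the absolutely convergent series (9). At the two endpoints, the last form of Eq. (13) implies

$$
\sum c_{ij}\frac{(p_i+p_j)^2}{\min(p_i,p_j)}<\infty . \tag{14}
$$

This bound gives the absolute convergence of Eq. (11), and justifies the exchanges of sums and integrals below.

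We shall need the three moments $m_l=\int_N^{N+1}m(y)\,y^{-l}\,dy$, with $l=0,1,2$. Since $\int_N^{N+1}dy/e_{ij}=r_{ij}/(p_i-p_j)$, understood as $1/p_i$ when $p_i=p_j$, the three forms of Eq. (13) give

$$
m_0=\mathbb E|z|^2-\sum c_{ij}\frac{d_{ij}^2\,r_{ij}}{p_i-p_j},\qquad 
m_1=\sum c_{ij}d_{ij}r_{ij}=M-\nu J,\qquad 
m_2=\beta-J . \tag{15}
$$

### B. Two consequences of the second law

Let $\mathcal N$ be a quantum channel with $\mathcal N[\hat\rho]=\hat\rho$, and put $\hat\omega_{\mathbf X}=\mathcal N[\hat\sigma_{\mathbf X}]$. The Holevo information cannot increase under $\mathcal N$, and the average state is unchanged. Therefore $\mathbb E\,S[\hat\omega_{\mathbf X}]\ge S[\hat\sigma]$.

On the other hand, positivity of the relative entropy $S[\hat\omega_{\mathbf X}\|\hat\sigma_{\mathbf X}]$ reads

$$
S[\hat\omega_{\mathbf X}]-S[\hat\sigma]\le\sum_k\beta_k\big(\operatorname{Tr}(\hat\omega_{\mathbf X}\hat b_k^\dagger\hat b_k)-N_k\big).
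$$

We expand $\hat b_k^\dagger\hat b_k$ and average, using $\mathbb E\,\hat\omega_{\mathbf X}=\hat\rho$. The result is

$$
\sum_k\beta_k\Big(\mathbb E|z_k|^2-\operatorname{Re}\,\mathbb E\big[z_k\operatorname{Tr}(\mathcal N[\hat\sigma_{\mathbf X}]\,\hat a_k^\dagger)\big]\Big)\ge0 . \tag{16}
$$

In words, a channel that preserves the mixture cannot, on average, cool its components.

We apply Eq. (16) to two families of channels. The first is the unitary flow generated by $\ln\hat\rho$. The second draws a new value of $\mathbf X$ from the quantum system by a rotated Petz recovery map [15], and then discards that value. Restoring the mode index, the two families give, respectively (see Appendix A),

$$
\sum_k\beta_k\,(\nu_k m_{1,k}-m_{0,k})\ge0, \tag{17a}
$$

$$
\sum_k\beta_k\,(m_{0,k}-\kappa_k^2\,m_{2,k})\ge0 . \tag{17b}
$$

It remains to eliminate $m_0$. Positivity of $m$ gives $\int m(y)(\nu/y-1)^2dy\ge0$, that is, $\nu(\nu m_2-m_1)\ge\nu m_1-m_0$. Together with Eq. (17a), this yields

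$$
\sum_k\beta_k\nu_k\,(\nu_k m_{2,k}-m_{1,k})\ge0 . \tag{18}
$$

For Eq. (17b) we use concavity. The functions $1$, $1/(\beta y)$ and $\kappa^2/y^2$ are probability densities on $[N,N+1]$, with means $\nu>1/\beta>\beta\kappa^2$. Define

$$
\theta=\frac{1/\beta-\beta\kappa^2}{\nu-\beta\kappa^2}\in(0,1),\qquad 
\phi(y)=\frac1{\beta y}-\theta-(1-\theta)\frac{\kappa^2}{y^2}. \tag{19}
$$

By this choice of $\theta$, the function $\phi$ integrates to zero against every affine function. It must therefore change sign at least twice inside the interval. Since $y^2\phi(y)$ is a concave quadratic, $\phi$ is positive between two interior points $y_1<y_2$ and negative outside them.

Let $\ell$ be the affine function that agrees with $m$ at $y_1$ and $y_2$. Concavity gives $(m-\ell)\phi\ge0$, and so $\int m\phi\,dy\ge0$. This is the same as $\theta^{-1}(m_1-\beta\kappa^2m_2)\ge\beta(m_0-\kappa^2m_2)$. Together with Eq. (17b), we obtain

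$$
\sum_k\theta_k^{-1}\,(m_{1,k}-\beta_k\kappa_k^2\,m_{2,k})\ge0 . \tag{20}
$$

By Eq. (15), the inequalities (18) and (20) involve only the fluctuation and dissipation terms. They hold for every $\mathbf X$ with finite second moments.

### C. Two paths to the classical limit

Suppose first that $\mathbf X$ takes finitely many values. We replace $z_k$ by $\sqrt{g_k}\,z_k$, and let the gains $g_k>0$ and the photon numbers $N_k>0$ depend smoothly on a parameter $u$. The Holevo information then changes at the rate (see Appendix B)

$$
\frac{d\chi}{du}=\sum_k\Big(m_{1,k}\frac{d\ln g_k}{du}-m_{2,k}\frac{dN_k}{du}\Big), \tag{21}
$$

where the moments refer to the ensemble at $u$. The second term is the quantum de Bruijn identity [4]. The first is the counterpart of the classical relation between mutual information and mean-square error [16].

For the lower bound, we solve $d\nu_k/du=\beta_k\nu_k^2$ and take $g_k=\nu_k(u)/\nu_k(0)$. The product $\beta_k\nu_k$ stays between $1$ and its initial value. Hence the solution exists for all $u\ge0$, and $\nu_k\to\infty$. By Eq. (18),

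$$
\frac{d\chi}{du}=\sum_k\beta_k\nu_k\,(m_{1,k}-\nu_km_{2,k})\le0 . \tag{22}
$$

According to Eq. (6), $\chi(u)$ lies between the mutual informations of the original $\mathbf X$ with noise variances $(N_k+1)/g_k$ and $N_k/g_k$. Both variances tend to $\nu_k(0)$. Thus $\chi(0)\ge\lim_{u\to\infty}\chi(u)=I(V)$.

For the upper bound, we solve $d\beta_k/du=-\beta_k/\theta_k$ and take $g_k=\beta_k(0)/\beta_k(u)$. As a function of $\beta$, the coefficient $\theta$ is smooth and positive, and tends to $1/2$ as $\beta\to0$. Hence the solution is again global, and $\beta_k\to0$. Using $dN/d\beta=-\kappa^2$ and Eq. (20), we get

$$
\frac{d\chi}{du}=\sum_k\theta_k^{-1}\,(m_{1,k}-\beta_k\kappa_k^2m_{2,k})\ge0 . \tag{23}
$$

Now $N_k\beta_k\to1$, so both variances tend to $1/\beta_k(0)$. Thus $\chi(0)\le I(U^{-1})$.

As in Ref. [8], the classical limit is reached at infinite gain. However, both paths add less noise than a physical amplifier, so the signs in Eqs. (22) and (23) do not follow directly from data processing. When all $N_k$ are equal, the first path sends $\hbar\to0$ at fixed Wigner functions, and the second does so at fixed $U$.

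For a general $\mathbf X$, choose finitely valued $\mathbf X_L\to\mathbf X$ almost surely, with $|\mathbf X_L|\le|\mathbf X|$. The average states converge in trace norm and have bounded energy. Their von Neumann entropies converge, because $S$ is continuous on sets of bounded oscillator energy [17]. The classical output densities converge pointwise, are uniformly bounded, and have bounded second moments. Under these conditions their Shannon entropies converge as well [18]. This proves Eq. (7).

Finally, if $\hat\sigma$ does not have full rank, we apply the lower bound with covariance $V+\epsilon\mathbb 1$. We then let $\epsilon\to0$, using the same continuity of $S$ and Eq. (3).

### D. Optimality

Let $\mathbf X$ be Gaussian with covariance $\epsilon C$, where $C\ge0$. To first order in $\epsilon$, one has $\chi=\frac\epsilon2\operatorname{tr}(UC)$ [5] and $I(\Sigma)=\frac\epsilon2\operatorname{tr}(\Sigma^{-1}C)$. A universal upper bound $\chi\le I(\Sigma)$ thus requires $U\le\Sigma^{-1}$. With Eqs. (3) and (7), we conclude that *for full-rank $\hat\sigma$, the inequality $\chi\le I(\Sigma)$ holds for all inputs of finite variance if and only if $\Sigma\le U^{-1}$.*

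We do not claim that $V$ is the smallest noise for which the lower bound holds, but it cannot be reduced by much. For one thermal mode and an isotropic Gaussian input of diverging variance, $\chi-I(v\mathbb 1)\to\ln v+1-S[\hat\sigma]$. Any admissible variance therefore satisfies

$$
v\ge e^{S[\hat\sigma]-1}=\nu-\frac1{24\nu}+O(\nu^{-3}).
$$

## IV. Application to Gaussian dynamical semigroups

### A. Wigner and von Neumann entropies

For a state with a positive Wigner function $W$, define the entropy gap

$$
\delta[\hat\rho]=h[W]-n\ln2\pi-S[\hat\rho], \tag{24}
$$

where the constant accounts for the volume of a phase-space cell. For the mixture (5), we have $\delta[\hat\rho]=\delta[\hat\sigma]+I(V)-\chi$. Equations (3) and (7) then give

$$
\delta[\hat\sigma]-\sum_k\ln(\beta_k\nu_k)\le\delta[\hat\rho]\le\delta[\hat\sigma]. \tag{25}
$$

Only the left inequality requires full rank. The right one says that *mixing displaced copies of a Gaussian state cannot increase the gap.*

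From Eq. (4), $\delta[\hat\sigma]=\sum_kf(\beta_k/2)$, with $f(\alpha)=\ln\cosh\alpha+1-\alpha\coth\alpha$. Both $f(\alpha)$ and $f(\alpha)-\ln(\alpha\coth\alpha)$ vanish as $\alpha\to0$. Their derivatives are, respectively,

$$
\frac{\alpha-\tanh\alpha}{\sinh^2\alpha}\le\frac\alpha3,\qquad 
\frac1\alpha\Big(\frac{\alpha^2}{\sinh^2\alpha}-1\Big)\ge-\frac\alpha3 .
$$

Here we used $\tanh\alpha\ge\alpha-\alpha^3/3$ and $\alpha\le\sinh\alpha\le\alpha e^{\alpha^2/6}$. Consequently, *every mixture (5) with full-rank $\hat\sigma$ satisfies*

$$
\big|\delta[\hat\rho]\big|\le\frac1{24}\sum_k\beta_k^2 . \tag{26}
$$

The constant is optimal, as $\hat\rho=\hat\sigma$ with $\beta_k\to0$ shows. At fixed Wigner function, $\beta_k=O(\hbar)$. The bound is thus of second order in $\hbar$, additive over modes, and independent of the ensemble.

A Gaussian dynamical semigroup transports the Wigner function by $\mathbf x\mapsto e^{tA}\mathbf x$, up to a translation. It then convolves the result with a Gaussian of covariance $Y_t=\int_0^te^{sA}De^{sA^\intercal}ds$. There are two ways to bring $\hat\rho_t$ into the form (5), with covariances

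$$
V_t^+=Y_t+e^{tA}V_0\,e^{tA^\intercal},\qquad V_t^-=Y_t-\tfrac12\,e^{tA}e^{tA^\intercal}. \tag{27}
$$

If $\hat\rho_0$ has the form (5) with covariance $V_0$, then $\hat\rho_t$ has it with covariance $V_t^+$. In particular, among finite-energy mixtures of coherent states, an initial coherent state has the largest $\delta[\hat\rho_t]$ at every time.

Now let $\hat\rho_0$ be any state of finite energy. Its Husimi function is a probability density with finite second moments, equal to $W_0$ convolved with a Gaussian of covariance $\frac12\mathbb 1$. Hence $W_t$ is the transported Husimi function convolved with a Gaussian of covariance $V_t^-$, provided this matrix is positive. It follows that *Eqs. (25) and (26) hold with $V=V_t^-$ for every finite-energy initial state, whenever $V_t^-+\frac i2\Omega>0$.*

This condition does not involve the initial state. It holds for all large $t$ if $A$ is asymptotically stable and the stationary state has full rank. For quantum diffusion, with $A=0$ and $D=\mathbb 1$, it holds for $t>1$, and we obtain

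$$
\big|\delta[\hat\rho_t]\big|\le\frac{n}{24\,(t-1)^2}. \tag{28}
$$

An initial vacuum gives $\delta[\hat\rho_t]\sim n/(24t^2)$, so Eq. (28) is asymptotically attained.

### B. Dissipation in the quantum optical master equation

Consider $n$ modes coupled to identical baths, with Lindblad operators $\sqrt{\gamma_-}\,\hat a_k$ and $\sqrt{\gamma_+}\,\hat a_k^\dagger$. The Hamiltonian is quadratic and conserves the total photon number. We assume $\gamma_\pm>0$ and $\gamma:=\gamma_--\gamma_+\ne0$. The terms of Eq. (1) are then

$$
\Delta_t=\frac{\gamma_-+\gamma_+}{2}\sum_kJ_k,\qquad \Psi_t=\gamma\sum_kM_k,\qquad -\operatorname{tr}A=n\gamma . \tag{29}
$$

For unrestricted states, the ratio $\Psi_t/(n\gamma)$ of quantum to classical dissipation is unbounded in both directions. Indeed, a one-mode state diagonal in the Fock basis has

$$
M=\frac12\sum_l(l+1)(p_l+p_{l+1})\ln\frac{p_l}{p_{l+1}}.
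$$

This tends to $+\infty$ when a thermal state is cooled, and to $-\infty$ when its vacuum level is emptied.

Suppose instead that $\hat\rho_t$ has the form (5) with $V=(N+\frac12)\mathbb 1$ and $N>0$. The weights in Eqs. (18) and (20) are then independent of $k$. Substituting Eq. (15) into them gives

$$
n\beta^2\kappa^2+(\nu-\beta\kappa^2)\sum_kJ_k\ \le\ \sum_kM_k\ \le\ n\beta\nu . \tag{30}
$$

Both inequalities become equalities for the thermal state itself. Since $J_k\ge0$, it follows that

$$
\left(\frac{\beta/2}{\sinh(\beta/2)}\right)^{2}\le\frac{\Psi_t}{-\operatorname{tr}A}\le\frac\beta2\coth\frac\beta2 . \tag{31}
$$

Thus the dissipation term has the classical sign, and its relative deviation from the classical value is at most $\beta^2/12$. The upper limit is the Callen–Welton factor [19].

By Eq. (27), the bounds (30) and (31) hold at all $t>0$ for finite-energy initial mixtures of coherent states, with $N=N_t:=\gamma_+(1-e^{-\gamma t})/\gamma$. For an arbitrary finite-energy initial state, they hold at $t>\gamma^{-1}\ln(\gamma_-/\gamma_+)$, with $N=N_t-e^{-\gamma t}$.

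### C. Codes for classical and quantum Gaussian noise

Let $\mathbf X$ be uniform on a finite code $\mathcal C\subset\mathbb R^{2n}$. Let $P_q$ be the smallest average error probability for identifying $\mathbf X$ by a measurement on $\hat\sigma_{\mathbf X}$. Let $P_\Sigma$ be the corresponding error probability given $\mathbf X+\mathbf Z_\Sigma$.

The conditional min-entropy of $\mathbf X$ equals $-\ln(1-P_q)$, and it does not exceed the conditional entropy $\ln|\mathcal C|-\chi$ [20]. Combining this with Eq. (7) and Fano's inequality, we obtain

$$
P_q\le\ln|\mathcal C|-I(V)\le h_2(P_V)+P_V\ln|\mathcal C|, \tag{32}
$$

where $h_2$ is the binary entropy.

Consider a sequence of codes of bounded rate whose error is $o(1/n)$ under classical noise of variance $N+\frac12$. By Eq. (32), the same codes have vanishing error when received as displaced thermal states with $N$ thermal photons per mode. Heterodyne detection would instead present the decoder with variance $N+1$. For pure loss, where $N=0$, a collective measurement therefore gains 3 dB for each such sequence of codes.

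For full-rank $\hat\sigma$, the upper bound in Eq. (7) and Holevo's bound give in the same way the converse, $P_{U^{-1}}\le h_2(P_q)+P_q\ln|\mathcal C|$.

## V. Conclusions

For ensembles of displaced copies of a full-rank Gaussian state, with displacements of finite variance, we have confined the Holevo information between two Shannon informations, Eq. (7). The two classical noises are determined by the matrices $V^{-1}$ and $U$, which Ref. [5] found in the classical and quantum entropy rates of a Gaussian state. These matrices therefore also control every non-Gaussian mixture of its translates.

This gives quantitative content to the correspondence between the two de Bruijn identities. Once the noise threshold of Sec. IV A is passed, the entropies agree up to the second-order error (26), for every finite-energy initial state. For the quantum optical master equation with identical baths, the dissipation terms agree to the same order, Eq. (31).

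Two questions remain open. We do not know whether the variance $\nu$ in the lower bound can be reduced to $e^{S[\hat\sigma]-1}$ for a thermal mode, so that the classical noise matches the entropy of the quantum noise. Nor have we extended Eq. (31) to arbitrary dissipation matrices.

## Appendix A: Proof of Eqs. (17)

We again fix a mode and omit its index. Let $\hat a_L$ be the matrix $a_{ij}$ truncated to $i,j\le L$. For any family of states $\hat\omega_{\mathbf X}$ with average $\hat\rho$, the Hilbert–Schmidt norm satisfies

$$
\mathbb E\big\|(\hat a-\hat a_L)\hat\omega_{\mathbf X}^{1/2}\big\|_2^2=\sum_{\max(i,j)>L}c_{ij}p_j\ \longrightarrow\ 0 . \tag{A1}
$$

By the Cauchy–Schwarz inequality, the correlation in Eq. (16) may thus be computed with $\hat a_L$, followed by the limit $L\to\infty$.

For real $s$, take first $\mathcal N[\,\cdot\,]=\hat\rho^{is}(\cdot)\hat\rho^{-is}$. By Eq. (10), the correlation is $\sum c_{ij}d_{ij}e^{isr_{ij}}$. By Eq. (9), the bracket in Eq. (16) is then $\sum c_{ij}d_{ij}(1-\cos sr_{ij})$. We integrate over $s$ with a positive weight, using

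$$
\int_{\mathbb R}\frac{\pi\,(1-\cos sr)}{2\sinh^2\pi s}\,ds=\sum_{l\ge1}\frac{2r^2}{r^2+4\pi^2l^2}=\frac r2\coth\frac r2-1 . \tag{A2}
$$

The first equality follows from $\pi/(2\sinh^2\pi s)=\sum_{l\ge1}2\pi l\,e^{-2\pi l|s|}$. Since $e_{ij}(\nu)=(p_i+p_j)/2$, we also have

$$
\frac{r_{ij}}2\coth\frac{r_{ij}}2-1=\int_N^{N+1}\frac{(\nu-y)(p_i-p_j)}{e_{ij}(y)}\,dy .
$$

By the second form of Eq. (13), the integrated bracket equals $\int(\nu-y)\,m(y)\,y^{-1}dy=\nu m_1-m_0$. The channel and the weight are the same for all modes, so Eq. (17a) follows.

For the second family, put $w=\frac12+is$. The map $\hat\rho^{w}\psi\mapsto(\hat\sigma_{\mathbf X}^{w}\psi)_{\mathbf X}$ preserves norms, because $\hat\rho=\mathbb E\,\hat\sigma_{\mathbf X}$. It extends to an isometry from the Hilbert space $\mathcal H$ of the modes into $L^2(\mu)\otimes\mathcal H$, where $\mu$ is the law of $\mathbf X$. Tracing out $L^2(\mu)$ defines a channel $\mathcal N_s$ such that

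$$
\mathcal N_s\big[\hat\rho^{w}\hat T\hat\rho^{w^*}\big]=\mathbb E\big[\hat\sigma_{\mathbf X}^{w}\hat T\hat\sigma_{\mathbf X}^{w^*}\big] \tag{A3}
$$

for every bounded $\hat T$. The choice $\hat T=\hat 1$ shows that $\mathcal N_s$ preserves $\hat\rho$.

Let $\zeta$ be a square-integrable function of $\mathbf X$, and put $\hat R^\zeta=\mathbb E[\zeta\hat\sigma_{\mathbf X}]$. Completing the squares as in Eq. (13), with $\lambda=1$ and $\zeta$ in place of $z$, gives

$$
\sum|R^\zeta_{ij}|^2/p_i\le\mathbb E|\zeta|^2 . \tag{A4}
$$

Suppose for the moment that $\zeta$ is bounded. Then

$$
|\langle\varphi|\hat R^\zeta|\psi\rangle|\le\|\zeta\|_\infty\|\hat\rho^{1/2}\varphi\|\,\|\hat\rho^{1/2}\psi\|.
$$

Hence $\hat R^\zeta=\hat\rho^{w}\hat T\hat\rho^{w^*}$ for a bounded operator $\hat T$, with entries $T_{ij}=R^\zeta_{ij}e^{-isr_{ij}}/\sqrt{p_ip_j}$. Equation (A3) gives

$$
\mathbb E\big[\zeta\operatorname{Tr}(\mathcal N_s[\hat\sigma_{\mathbf X}]\hat a^\dagger)\big]=\operatorname{Tr}(\hat T\hat B),\qquad 
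\hat B=\mathbb E\big[(\hat a\,\hat\sigma_{\mathbf X}^{w})^\dagger\,\hat\sigma_{\mathbf X}^{w}\big]. \tag{A5}
$$

Indeed, this holds with $\hat a_L$ in place of $\hat a$, and the corresponding operators $\hat B_L$ converge to $\hat B$ in trace norm by Eq. (A1).

A displaced thermal state satisfies $\hat b^\dagger\hat\sigma_{\mathbf X}^{w}=e^{\beta w}\hat\sigma_{\mathbf X}^{w}\hat b^\dagger$. Therefore $\hat B=\hat R^\dagger+e^{\beta w}(\hat\rho\hat a^\dagger-\hat R^\dagger)$. Using $p_j-d_{ij}=N(p_i-p_j)$ and $Ne^{\beta/2}=\kappa$, we find

$$
B_{ji}=a_{ij}^*\big[d_{ij}+\kappa\,e^{i\beta s}(p_i-p_j)\big]. \tag{A6}
$$

By Eq. (14), $\sum|B_{ji}|^2/p_j<\infty$. Together with Eq. (A4), this shows that $\operatorname{Tr}(\hat T\hat B)=\sum T_{ij}B_{ji}$ converges absolutely and is continuous in $\zeta\in L^2(\mu)$. The left side of Eq. (A5) is also continuous in $\zeta$, since $\hat\rho$ has finite energy. We may thus let $\zeta\to z$, which gives

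$$
\mathbb E\big[z\operatorname{Tr}(\mathcal N_s[\hat\sigma_{\mathbf X}]\hat a^\dagger)\big]
=\sum c_{ij}\frac{d_{ij}}{\sqrt{p_ip_j}}\Big[d_{ij}e^{-isr_{ij}}+\kappa(p_i-p_j)e^{is(\beta-r_{ij})}\Big]. \tag{A7}
$$

We now average over $s$ with the probability density $\pi/(2\cosh^2\pi s)$ of the universal recovery map [15]. Its Fourier transform at frequency $r$ is $r/[2\sinh(r/2)]$. The hyperbolic sines cancel, because

$$
\frac{p_i-p_j}{\sqrt{p_ip_j}}=2\sinh\frac{r_{ij}}2,\qquad 
\frac{d_{ij}}{\sqrt{p_ip_j}}=2\kappa\sinh\frac{\beta-r_{ij}}2 .
$$

By Eqs. (9), (11) and (15), the average of Eq. (A7) is

$$
\sum c_{ij}\Big[\frac{d_{ij}^2r_{ij}}{p_i-p_j}+\kappa^2(p_i-p_j)(\beta-r_{ij})\Big]=\mathbb E|z|^2-m_0+\kappa^2m_2 .
$$

Inserting this into Eq. (16) proves Eq. (17b).

## Appendix B: Proof of Eq. (21)

Here $\mathbf X$ takes finitely many values. It suffices to differentiate at $u=0$, with the gains at that point absorbed into $\mathbf X$. Write $\hat\rho_u$ for the average state, and set $\hat\rho=\hat\rho_0$, $\hat K=-\ln\hat\rho\ge0$ and $\hat\Lambda=1+\sum_k\hat a_k^\dagger\hat a_k$.

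If $\mathbf X$ takes the value $\mathbf x_0$ with probability $\pi_0>0$, then $\hat\rho\ge\pi_0\hat\sigma_{\mathbf x_0}$. Operator monotonicity of the logarithm gives, for some constant $C$ and in the sense of quadratic forms,

$$
0\le\hat K\le-\ln\pi_0-\ln\hat\sigma_{\mathbf x_0}\le C\hat\Lambda . \tag{B1}
$$

The Fock matrix elements of a displaced thermal state, and their derivatives in the parameters, decay faster than any power, locally uniformly in the parameters. Thus $\hat\Lambda^{1/2}\hat\rho_u\hat\Lambda^{1/2}$ is smooth in trace norm. By Eq. (B1), $\operatorname{Tr}(\hat\rho_u\hat K)$ can then be differentiated under the trace. Moreover,

$$
S[\hat\rho_u]-S[\hat\rho]=\operatorname{Tr}\big((\hat\rho_u-\hat\rho)\hat K\big)-S[\hat\rho_u\|\hat\rho]. \tag{B2}
$$

By joint convexity, the last relative entropy is at most the average of the relative entropies between corresponding displaced thermal states. Each of these is smooth in $u$, nonnegative, and zero at $u=0$, so it is $O(u^2)$. Therefore $dS/du=\operatorname{Tr}(\hat K\,d\hat\rho_u/du)$ at $u=0$.

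For each mode, increasing $N$ adds Gaussian noise, and increasing $g$ displaces each component. Explicitly,

$$
\frac{\partial\hat\rho}{\partial N}=\hat a\hat\rho\hat a^\dagger+\hat a^\dagger\hat\rho\hat a-\frac12\{\hat a^\dagger\hat a+\hat a\hat a^\dagger,\hat\rho\},\qquad 
\frac{\partial\hat\rho}{\partial\ln g}=\frac12\big([\hat a^\dagger,\hat R]-[\hat a,\hat R^\dagger]\big). \tag{B3}
$$

We evaluate the traces against $\hat K$ in the eigenbasis of $\hat\rho$, where $K_j-K_i=r_{ij}$. The series $\sum c_{ij}p_jK_i$ and $\sum c_{ij}p_iK_j$ converge by Eq. (B1), since $\hat\rho$ has finite fourth moments. With Eq. (14), it follows that $\sum c_{ij}(p_i+p_j)(K_i+K_j)<\infty$, so the terms may be rearranged freely. We obtain

$$
\frac{\partial S[\hat\rho]}{\partial N}=\sum c_{ij}(p_i-p_j)r_{ij}=J,\qquad 
\frac{\partial S[\hat\rho]}{\partial\ln g}=\sum c_{ij}d_{ij}r_{ij}=m_1 .
$$

Since $\partial S[\hat\sigma]/\partial N=\beta$ and $m_2=\beta-J$, Eq. (21) follows.
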